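# A short proof of the chi-square limit for the excess of average squared error of data-driven bandwidths

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la loi limite du khi-deux pour l'excès d'erreur quadratique moyenne des fenêtres adaptatives*

**ABSTRACT.** A twice continuously differentiable trend is estimated with a continuous, compactly supported kernel, of class $\mathcal C^2$ on its support. The bandwidth is selected, in a range of order $n^{-1/5}$, by a Mallows or a generalized cross validation criterion. Benhenni, Girard and Louhichi showed that $n$ times the resulting excess of average squared error has a scaled chi-square limit. Their errors are stationary martingale differences with a moment of order above 16 and with decaying covariances for products of up to six terms. We give a short, self-contained proof of this theorem, with no chaining, no second derivative of a random criterion and no separate consistency argument. The stationary martingale differences need only have a finite fourth moment and squares with absolutely summable covariances.

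**2010 Mathematics Subject Classification:** 62G08, 62G20, 60G10.

**KEYWORDS.** Kernel trend estimation, Bandwidth selection, Excess of average squared error, Mallows criterion, Generalized cross validation, Martingale differences, Volatility models.

## 1. Introduction

The bandwidth of a kernel estimate is often chosen by minimizing an observable criterion, such as that of Mallows or generalized cross validation (GCV); see for instance Rice (1984). The cost of this choice is the ASE-excess, that is, the average squared error (ASE) at the selected bandwidth minus the smallest ASE attainable on the same data. Hall and Marron (1987) studied the analogous quantity in density estimation. For regression with i.i.d. errors, Härdle, Hall and Marron (1988) found that $n$ times the ASE-excess has a scaled chi-square limit.

Benhenni, Girard and Louhichi (2021, Theorem 3.1), BGL21 below, extended this law to a class of martingale difference errors. Their proof is a Taylor expansion that imports three results from Benhenni, Girard and Louhichi (2022), BGL22 below: the consistency of the bandwidths, the asymptotic normality of their differences, and the uniform convergence of the second derivative of the ASE. Most of the work lies in these results. They rest on uniform bounds for the criteria and their first two derivatives, obtained from high moments by chaining, and on a central limit theorem for quadratic forms.

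Here we prove the theorem directly from the model. Three observations shorten the argument.

1. The remainder in the quadratic approximation of a criterion is bounded, over the whole range of bandwidths, by one weighted integral of its first derivative. By Fubini's theorem, moment bounds at fixed bandwidths then give consistency, the rate and the expansion of the excess together (Lemma 4.2).
2. The criteria are polynomials of degree two in the errors, so one variance inequality supplies these bounds (Lemma 4.1). It also serves in the central limit theorem.
3. The GCV and Mallows criteria differ uniformly by $O_P(n^{-6/5})$. Since the argument allows approximate minimizers, this single estimate disposes of GCV.

Several ingredients are borrowed. The decomposition of the Mallows criterion and the central role of its derivative come from Härdle, Hall and Marron (1988). Treating a quadratic form as a martingale is classical, see Hall (1984), and BGL22 also rely on the central limit theorem of McLeish (1974). Comparing an approximate minimizer with the vertex of a random parabola is the method of Pollard (1985); our weighted integral is a way of checking a stochastic differentiability condition of his type. Lemma 4.1 is essentially the martingale case of an inequality of Yaskov (2015), written in the form of a Poincaré inequality, and we include its proof.

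Section 2 fixes the setting and states the two classical martingale results that we use. Section 3 gives the theorem and an application to volatility models. Section 4 contains the proofs.

## 2. Model, selection criteria and classical tools

We observe
$$Y_i=r(x_i)+\epsilon_i,\qquad x_i=i/n,\qquad 1\le i\le n,$$
where $r\in\mathcal C^2([0,1])$ and the errors are centered and uncorrelated, with variance $\sigma^2>0$. We also write $Y$, $r$ and $\epsilon$ for the corresponding vectors of $\mathbb R^n$. The Priestley–Chao estimate with bandwidth $h$ is
$$\hat r=LY,\qquad L_{ij}=\frac1{nh}K\Big(\frac{x_i-x_j}{h}\Big).$$

The kernel $K$ is even, has integral one, vanishes outside $[-1,1]$ and is of class $\mathcal C^2$ on $[-1,1]$. We take it to be continuous on $\mathbb R$. This is implicit in BGL21, where the ASE is differentiated in $h$: if $K(1)\ne0$, the matrix $L$ is not even continuous in $h$. The derivative $K'$ may jump at $\pm1$. We set $G(y)=-yK'(y)$ for $|y|<1$ and $G(y)=0$ otherwise.

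Let $u\ge0$ be a $\mathcal C^1$ weight function supported in $[\delta,1-\delta]$, where $0<\delta<1/2$. Put $u_i=u(x_i)$ and $U=\mathrm{diag}(u_1,\dots,u_n)$. With $|\cdot|$ the Euclidean norm, the ASE and the average squared residual are
$$T_n(h)=n^{-1}|U^{1/2}(\hat r-r)|^2,\qquad R_n(h)=n^{-1}|U^{1/2}(Y-\hat r)|^2 .$$
The Mallows and GCV-type criteria are
$$\mathrm{CL}(h)=R_n(h)+\frac{2\sigma^2}{n}\,\mathrm{tr}(UL),\qquad G_{\mathrm X}(h)=R_n(h)\,\Xi_{\mathrm X}\Big(\frac{\mathrm{tr}(UL)}{\mathrm{tr}(U)}\Big),$$
where, near zero, $\Xi_{\mathrm X}$ is continuous and $\Xi_{\mathrm X}(\tau)=1+2\tau+O(\tau^2)$. Define
$$\mu=\int y^2K(y)\,dy,\qquad A=\mu^2\int u\,r''^2,\qquad B=\int u\int K^2 .$$
As in BGL21, we need $A>0$ in order to define
$$c=(\sigma^2B/A)^{1/5},\qquad h_n^*=cn^{-1/5},\qquad H_n=[an^{-1/5},bn^{-1/5}],$$
where $0<a<c<b$ are fixed. Let $\hat h_n$, $\hat h_M$ and $\hat h_G$ be any measurable minimizers over $H_n$ of $T_n$, $\mathrm{CL}$ and $G_{\mathrm X}$ respectively.

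The hypotheses of BGL21 on the errors are the following.

**Conditions (A).** The errors are a strictly stationary martingale difference sequence (MDS), and $\mathbb E|\epsilon_1|^{2p}<\infty$ for some $p>8$.

**Condition (B).** For some positive decreasing $\Phi$ with $\sum_s s^4\Phi(s)<\infty$,
$$|\mathrm{Cov}(\epsilon_{i_1}\cdots\epsilon_{i_k},\epsilon_{i_{k+1}}\cdots\epsilon_{i_q})|\le\Phi(i_{k+1}-i_k)$$
whenever $q\le6$, $i_1\le\dots\le i_q$, and $i_{k+1}-i_k>0$ is a largest gap between consecutive indices.

We use only the following consequence, obtained by taking $q=4$ and $i_1=i_2<i_3=i_4$.

**Condition (S).** The errors are a strictly stationary MDS, $\mathbb E\epsilon_1^4<\infty$, and $\sum_{k\ge1}|\mathrm{Cov}(\epsilon_1^2,\epsilon_{1+k}^2)|<\infty$.

Write $\|\cdot\|_p$ for the $\mathbb L^p$ norm. We use two classical results on martingales.

*Burkholder's inequality* (Burkholder (1973)). There is an absolute constant $c_4$ such that martingale differences $D_i$ satisfy $\|\sum_iD_i\|_4^2\le c_4\|\sum_iD_i^2\|_2$.

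*The martingale central limit theorem* (McLeish (1974)). If a martingale difference array $(D_{n,i})_{i\le n}$ satisfies $\mathbb E\max_iD_{n,i}^2\to0$, and $\sum_iD_{n,i}^2$ tends in probability to a constant $s^2>0$, then $\sum_iD_{n,i}\Longrightarrow\mathcal N(0,s^2)$.

## 3. Main result with an application to volatility models

**Theorem 3.1.** *In the setting of Section 2, assume Condition (S), which holds in particular under Conditions (A) and (B). Then, for $\hat h=\hat h_M$ and for $\hat h=\hat h_G$,*
$$n\big(T_n(\hat h)-T_n(\hat h_n)\big)\Longrightarrow C\chi^2_1,$$
*where $\chi_1^2$ is a chi-square variable with one degree of freedom and*
$$C=\frac{2\sigma^2}{5A}\Big(\mu^2\int u^2r''^2+\frac{2A}{B}\int u^2\int(K-G)^2\Big).$$
*Moreover, $n^{3/10}(\hat h-\hat h_n)\Longrightarrow\mathcal N(0,\Sigma^2)$ with $\Sigma^2=2c^3C/(5\sigma^2B)$.*

Under Conditions (A) and (B), the first assertion is Theorem 3.1 of BGL21. The second is Theorem 3.1 of BGL22, which is an input to the earlier proof and a by-product of this one.

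**Corollary 3.1.** *In the setting of Section 2, the conclusions of Theorem 3.1 hold for the following errors.*

*(i) Stochastic volatility sequences $\epsilon_i=\sigma_iz_i$. Here $(z_i)$ is i.i.d. and centered, $(\sigma_i)$ is positive, strictly stationary and independent of $(z_i)$, both have finite fourth moments, and $\sum_k|\mathrm{Cov}(\sigma_1^2,\sigma_{1+k}^2)|<\infty$.*

*(ii) Strictly stationary ARCH(1) sequences $\epsilon_i=z_i\big(\sigma^2(1-\alpha)+\alpha\epsilon_{i-1}^2\big)^{1/2}$. Here $z_i$ is standard normal and independent of the past, and $0\le\alpha<1/\sqrt3$.*

**Remark.** For the model in (ii), BGL22 proved asymptotic normality when $\alpha$ is below about $0.163$. In their Section 3.2 they conjectured, from simulations, that a finite fourth moment suffices. Part (ii) confirms this.

## 4. Proofs

Throughout, $n$ is large, Condition (S) is assumed until Section 4.3, and $cst$ stands for constants that depend on neither $n$ nor the bandwidth. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Recall that the operator norm is at most the largest absolute row or column sum.

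Put $\xi_i=\epsilon_i^2-\sigma^2$. For every deterministic $w\in\mathbb R^n$,
$$\Big\|\sum_iw_i\epsilon_i\Big\|_4\le cst\,|w|,\qquad \Big\|\sum_iw_i\xi_i\Big\|_2\le cst\,|w|. \tag{1}$$
The first bound follows from Burkholder's inequality and the triangle inequality. The second follows by expanding the variance and using $2|w_iw_j|\le w_i^2+w_j^2$.

### 4.1. Two lemmas

**Lemma 4.1.** *Every polynomial $f$ of degree at most two on $\mathbb R^n$ satisfies*
$$\mathrm{Var}\,f(\epsilon)\le cst\;\mathbb E|\nabla f(\epsilon)|^2,$$
*with a constant independent of $f$ and $n$.*

*Proof.* Write $f(y)=f(0)+w^\top y+y^\top Sy$ with $S$ symmetric. Then
$$f(\epsilon)-\mathbb Ef(\epsilon)=\sum_i\epsilon_i\Big(w_i+2\sum_{j<i}S_{ij}\epsilon_j\Big)+\sum_iS_{ii}\xi_i. \tag{2}$$
The terms of the first sum are martingale differences. By the Cauchy–Schwarz inequality and (1), the $i$-th has second moment at most $cst\,(w_i^2+\sum_jS_{ij}^2)$. Applying (1) to the second sum as well, we get $\mathrm{Var}f(\epsilon)\le cst\,(|w|^2+\|S\|_F^2)$. Finally, $\mathbb E|\nabla f(\epsilon)|^2=|w|^2+4\sigma^2\|S\|_F^2$. □

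Let $J=[a/c,b/c]$, an interval with $1$ in its interior. A dot denotes differentiation in $t\in J$. Call a family $y_n(t)$, $t\in J$, with values in normed spaces, *steady* if
$$\sup_{n,t}\|y_n(t)\|<\infty\quad\text{and}\quad\|y_n(s_n)-y_n(1)\|\to0\ \text{ for every deterministic sequence } s_n\to1 .$$
Sums of steady families are steady. So are their products, whenever the norm of a product is at most the product of the norms.

**Lemma 4.2.** *Let $0<\eta=\eta_n\to0$. Let $M_n$ be deterministic functions converging in $\mathcal C^2(J)$ to $M$, where $\ddot M>0$ and $\dot M(1)=0$, and put $\kappa=\ddot M(1)$. Let $X_n$ and $\Delta_n$ be random Lipschitz functions on $J$, with jointly measurable versions of their derivatives such that*
$$Z_n:=\eta^{-1}(\dot X_n-\dot M_n)\quad\text{and}\quad\dot\Delta_n\quad\text{are steady in }\mathbb L^1 .$$
*If $\hat t_n$ minimizes $X_n$, and $\hat t$ minimizes $X_n+\eta\Delta_n$ up to $o_P(\eta^2)$, then*
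$$\frac{\hat t-\hat t_n}{\eta}=-\frac{\dot\Delta_n(1)}{\kappa}+o_P(1),\qquad \frac{X_n(\hat t)-X_n(\hat t_n)}{\eta^2}=\frac{\dot\Delta_n(1)^2}{2\kappa}+o_P(1).$$

*Proof.* For large $n$ we have $\ddot M_n\ge2\lambda$ on $J$ for a fixed $\lambda>0$, and $\dot M_n$ has a zero $t_n\to1$. Put $J_n=(J-t_n)/\eta$, $\zeta_n=Z_n(1)=O_P(1)$, and
$$\rho_n=\int_{J_n}\frac{|Z_n(t_n+\eta s)-\zeta_n|}{1+s^2}\,ds .$$
By steadiness, the expectation of the numerator is bounded and tends to zero for each fixed $s$. Hence $\mathbb E\rho_n\to0$, by Fubini's theorem and dominated convergence.

For $v\in J_n$, Taylor's formula for $M_n$ gives a point $\theta$ between $t_n$ and $t_n+\eta v$ such that
$$F_n(v):=\frac{X_n(t_n+\eta v)-X_n(t_n)}{\eta^2}=\frac12\ddot M_n(\theta)v^2+\int_0^vZ_n(t_n+\eta s)\,ds .$$
Since $1+s^2\le1+v^2$ on the range of integration,
$$\Big|F_n(v)-\frac12\ddot M_n(\theta)v^2-\zeta_nv\Big|\le\rho_n(1+v^2)\qquad\text{for all }v\in J_n. \tag{3}$$
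In particular, for any random $v_n\in J_n$ with $v_n=O_P(1)$,
$$F_n(v_n)=\frac\kappa2\Big(v_n+\frac{\zeta_n}\kappa\Big)^2-\frac{\zeta_n^2}{2\kappa}+o_P(1). \tag{4}$$

Suppose now that $v_n$ minimizes $F_n$ up to $o_P(1)$. Comparing with $F_n(0)=0$ and using (3), we get
$$(\lambda-\rho_n)v_n^2-|\zeta_nv_n|\le o_P(1),$$
so $v_n=O_P(1)$. The point $-\zeta_n/\kappa$ lies in $J_n$ with probability tending to one. Comparing with it and using (4), we get $v_n=-\zeta_n/\kappa+o_P(1)$.

This reasoning also applies to $X_n+\eta\Delta_n$, with the same $t_n$ and with $Z_n+\dot\Delta_n$ in place of $Z_n$. Therefore
$$\frac{\hat t_n-t_n}\eta=-\frac{\zeta_n}\kappa+o_P(1),\qquad\frac{\hat t-t_n}\eta=-\frac{\zeta_n+\dot\Delta_n(1)}\kappa+o_P(1).$$
Subtracting gives the first assertion. Inserting both values in (4) gives the second. □

### 4.2. Proof of Theorem 3.1

**Rescaling.** Write $h=th_n^*$ with $t\in J$, and set
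$$m=nh_n^*=cn^{4/5},\qquad \eta=\sqrt{h_n^*}=\sqrt{m/n}.$$
For a function $f$, let $[f]$ be the $n\times n$ matrix with entries $m^{-1}f((i-j)/m)$. With $g=G-K$, the smoothing matrix and its derivative are the symmetric matrices
$$L_t=[k_t],\quad k_t(y)=t^{-1}K(y/t),\qquad\qquad \dot L_t=[\dot k_t],\quad\dot k_t(y)=t^{-2}g(y/t).$$
The map $t\mapsto k_t(y)$ is Lipschitz, uniformly in $y$, and differentiable except possibly at $t=|y|$. At that point we take the above formula as the definition of $\dot k_t(y)$. The product rule then defines the derivatives of the criteria at every $t$.

Let $d_t=L_tr-r$ be the bias vector, and define
$$e_t=\eta U^{1/2}(d_t+L_t\epsilon),\qquad X_n(t)=|e_t|^2,\qquad\Delta_n(t)=-2\big(\epsilon^\top U^{1/2}e_t-\mathbb E\,\epsilon^\top U^{1/2}e_t\big).$$
We have $mR_n(h)=|\eta U^{1/2}\epsilon-e_t|^2$ and $\mathbb E\,\epsilon^\top U^{1/2}e_t=\eta\sigma^2\mathrm{tr}(UL_t)$. Hence
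$$mT_n(h)=X_n(t),\qquad m\,\mathrm{CL}(h)=X_n(t)+\eta\Delta_n(t)+\eta^2\epsilon^\top U\epsilon, \tag{5}$$
and the last term does not depend on $t$. We check the hypotheses of Lemma 4.2, and then find the limit law of $\dot\Delta_n(1)$.

Sums are replaced by integrals through the elementary bound
$$\Big|\frac1m\sum_{l\in\mathbb Z}f(l/m)-\int f\Big|\le\frac{\mathrm{TV}(f)}m, \tag{6}$$
where $f$ has compact support and total variation $\mathrm{TV}(f)$. The functions $k_t$ and $\dot k_t$ are supported in $[-b/c,b/c]$, and their suprema and total variations are bounded uniformly in $t\in J$.

**Control of $\mathbb E\dot X_n$.** The estimates of this step are uniform in $t$ and in $x,x_i\in[\delta,1-\delta]$. Other design points have weight zero. Once $bn^{-1/5}<\delta$, the smoothing windows around these points lie inside $(0,1)$. Put
$$\beta_t(x)=\int K(y)\,r(x+th_n^*y)\,dy-r(x)=\int k_t(y)\,r(x+h_n^*y)\,dy-r(x).$$
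The second expression and (6) give
$$d_{t,i}=\beta_t(x_i)+O(1/m),\qquad\dot d_{t,i}=\dot\beta_t(x_i)+O(1/m). \tag{7}$$
The first expression makes sense for $0\le t\le b/c$. It gives $\beta_0=\dot\beta_0=0$ and, as $\sqrt m\,(h_n^*)^2=c^{5/2}$,
$$\sqrt m\,\ddot\beta_t(x)=c^{5/2}\int y^2K(y)\,r''(x+th_n^*y)\,dy\longrightarrow\gamma(x):=c^{5/2}\mu\,r''(x).$$
Thus $\sqrt m\,\beta_t(x)\to\gamma(x)t^2/2$ in $\mathcal C^2(J)$. By (7),
$$\eta\,d_{t,i}=n^{-1/2}\big(\gamma(x_i)t^2/2+o(1)\big),\qquad\eta\,\dot d_{t,i}=n^{-1/2}\big(\gamma(x_i)t+o(1)\big). \tag{8}$$
Since $\int u\gamma^2=c^5A=\sigma^2B$, we also have, in $\mathcal C^2(J)$,
$$M_n(t):=\frac mn\sum_iu_i\beta_t(x_i)^2+\frac{\sigma^2B}t\longrightarrow M(t):=\sigma^2B\Big(\frac{t^4}4+\frac1t\Big).$$
Here $\ddot M>0$, $\dot M(1)=0$ and $\kappa=\ddot M(1)=5\sigma^2B$.

Now use (6) and (7), together with $\beta_t,\dot\beta_t=O(m^{-1/2})$, $n^{-1}\sum_iu_i=\int u+O(1/n)$ and $2\int k_t\dot k_t=\frac{d}{dt}\int k_t^2=-t^{-2}\int K^2$. They give
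$$\mathbb E\dot X_n(t)=\frac2n\sum_iu_i\Big(m\,d_{t,i}\dot d_{t,i}+\frac{\sigma^2}m\sum_{l\in\mathbb Z}(k_t\dot k_t)(l/m)\Big)=\dot M_n(t)+O(m^{-1/2}). \tag{9}$$
The error is of order $n^{-2/5}$, hence $o(\eta)$.

**Control of the fluctuations.** If $f$ is supported in $[-b/c,b/c]$, the row and column sum bound, the Cauchy–Schwarz inequality and (6) give
$$\|[f]\|_{op}^2+\eta^2\|[f]\|_F^2\le\frac{cst}m\sum_lf(l/m)^2\le cst\Big(\int f^2+\frac{\mathrm{TV}(f^2)}m\Big).$$
By dominated convergence, $k_s\to k_1$ and $\dot k_s\to\dot k_1$ in $\mathbb L^2(\mathbb R)$ as $s\to1$. Taking $f=k_t$, $\dot k_t$, $k_{s_n}-k_1$ and $\dot k_{s_n}-\dot k_1$, we see that $L_t$ and $\dot L_t$ are steady for both $\|\cdot\|_{op}$ and $\eta\|\cdot\|_F$.

Every deterministic matrix $P$ satisfies $\mathbb E|P\epsilon|^2=\sigma^2\|P\|_F^2$. Together with (8), this shows that $e_t$ and $\dot e_t$ are steady for the norm $(\mathbb E|\cdot|^2)^{1/2}$. The same then holds for the gradients with respect to $\epsilon$,
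$$\eta^{-1}\nabla\dot X_n(t)=2\big(L_tU^{1/2}\dot e_t+\dot L_tU^{1/2}e_t\big),\qquad\nabla\dot\Delta_n(t)=-2\big(U^{1/2}\dot e_t+\eta\dot L_tU\epsilon\big).$$
Apply Lemma 4.1 to $\dot X_n(t)$ and $\dot\Delta_n(t)$, and to their increments between $1$ and $s_n$. It shows that the centered families $\eta^{-1}(\dot X_n-\mathbb E\dot X_n)$ and $\dot\Delta_n$ are steady in $\mathbb L^2$. By (9), so is $\eta^{-1}(\dot X_n-\dot M_n)$. Thus $M_n$, $X_n$ and $\Delta_n$ satisfy the hypotheses of Lemma 4.2.

**Limit law of $\dot\Delta_n(1)$.** Decomposition (2) gives
$$-\frac12\dot\Delta_n(1)=\frac1{\sqrt n}\sum_i\epsilon_iW_i+o_P(1),\qquad W_i=u_i\gamma(x_i)+\frac1{\sqrt m}\sum_{1\le j<i}(u_i+u_j)\,g\Big(\frac{i-j}m\Big)\epsilon_j .$$
The remainder consists of the error from (8) in the linear part and of the diagonal term $(nm)^{-1/2}g(0)\sum_iu_i\xi_i$. Both tend to zero in $\mathbb L^2$ by (1). The $\epsilon_iW_i$ are martingale differences, and
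$$\max_i\|W_i\|_4\le cst,\qquad\max_{i<n}\|W_{i+1}-W_i\|_4\to0. \tag{10}$$
The first bound follows from (1). For the second, note that $u\gamma$ is uniformly continuous. Moreover, the absolute values of the coefficients of the $\epsilon_j$ in $W_{i+1}-W_i$ sum to $O(m^{-1/2})$, because $g\mathbb I_{(0,\infty)}$ has bounded variation and $u_{i+1}-u_i=O(1/n)$.

We verify McLeish's conditions in three steps.

*(a) The average of the $W_i^2$ converges.* We have $u_j=u_i+O(m/n)$ for $|i-j|\le m$, and $i>m$ whenever $u_i\neq0$. As $g$ is even, (6) gives, uniformly in $i$,
$$\mathbb EW_i^2=u_i^2\Big(\gamma(x_i)^2+2\sigma^2\int g^2\Big)+o(1).$$
Write the vector $W$ as $\mathbb EW+P\epsilon$. The absolute row and column sums of $P$ are $O(\sqrt m)$, so Lemma 4.1 yields
$$\mathrm{Var}\big(n^{-1}|W|^2\big)\le cst\,n^{-2}\,\mathbb E|P^\top W|^2\le cst\,m/n\to0 .$$
Hence, in probability,
$$\frac1n\sum_iW_i^2\longrightarrow V:=\int u^2\gamma^2+2\sigma^2\int u^2\int g^2=\frac{5BC}2>0 .$$

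*(b) The factor $\epsilon_i^2$ can be replaced by $\sigma^2$.* Fix an integer $\ell$ and cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell$, the last possibly shorter. Let $i'$ be the first index of the block containing $i$. By Hölder's inequality and (10), uniformly in $i$,
$$\mathbb E|\xi_i(W_i^2-W_{i'}^2)|\le\|\xi_1\|_2\,\|W_i-W_{i'}\|_4\,\|W_i+W_{i'}\|_4\to0 .$$
On each block, the Cauchy–Schwarz inequality, (1) and (10) give $\mathbb E|W_{i'}^2\sum_{i\in\text{block}}\xi_i|\le cst\sqrt\ell$, with a constant independent of $\ell$. Therefore
$$\limsup_n\mathbb E\Big|\frac1n\sum_i\xi_iW_i^2\Big|\le\frac{cst}{\sqrt\ell}.$$
Letting $\ell\to\infty$ and using (a), we obtain $n^{-1}\sum_i\epsilon_i^2W_i^2\to\sigma^2V$ in probability.

*(c) The largest term is negligible.* For every $z>0$ we have $\mathbb E\max_i\epsilon_i^4\le z+n\,\mathbb E(\epsilon_1^4\mathbb I_{\epsilon_1^4>z})$. So $\mathbb E\max_i\epsilon_i^4=o(n)$, and by (10),
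$$\frac1n\,\mathbb E\max_i\epsilon_i^2W_i^2\le\Big(\frac1n\mathbb E\max_i\epsilon_i^4\Big)^{1/2}\Big(\frac1n\sum_i\mathbb EW_i^4\Big)^{1/2}\to0 .$$

McLeish's theorem applies. Since $4\sigma^2V=2\kappa C$, it gives
$$\dot\Delta_n(1)\Longrightarrow\mathcal N(0,2\kappa C). \tag{11}$$

**Control of $G_{\mathrm X}-\mathrm{CL}$.** We have $\sup_JX_n\le|e_1|^2+2\int_J|e_t||\dot e_t|\,dt$, and the right side has bounded expectation. Hence $\sup_{H_n}T_n=O_P(1/m)$.

Put $\bar u=n^{-1}\mathrm{tr}(U)$ and $Q_n=n^{-1}\epsilon^\top U\epsilon$. By (1), $Q_n=\sigma^2\bar u+O_P(n^{-1/2})$. By the triangle inequality, $|R_n(h)^{1/2}-Q_n^{1/2}|\le T_n(h)^{1/2}$. So $R_n(h)=\sigma^2\bar u+O_P(m^{-1/2})$ uniformly on $H_n$.

Let $\tau=\mathrm{tr}(UL)/\mathrm{tr}(U)=K(0)/(nh)=O(1/m)$. Then $\mathrm{CL}(h)=R_n(h)+2\sigma^2\bar u\tau$, and uniformly on $H_n$,
$$G_{\mathrm X}(h)-\mathrm{CL}(h)=2\tau\big(R_n(h)-\sigma^2\bar u\big)+O(\tau^2)R_n(h)=O_P(m^{-3/2})=O_P(n^{-6/5}). \tag{12}$$

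**End of the proof.** Let $\hat h$ be $\hat h_M$ or $\hat h_G$. In both cases $\mathrm{CL}(\hat h)\le\min_{H_n}\mathrm{CL}+o_P(1/n)$, by definition for $\hat h_M$ and by (12) for $\hat h_G$. By (5), the point $\hat t=\hat h/h_n^*$ minimizes $X_n+\eta\Delta_n$ up to $o_P(m/n)=o_P(\eta^2)$, and $\hat t_n=\hat h_n/h_n^*$ minimizes $X_n$. Lemma 4.2 and (11) give
$$n\big(T_n(\hat h)-T_n(\hat h_n)\big)=\frac{X_n(\hat t)-X_n(\hat t_n)}{\eta^2}=\frac{\dot\Delta_n(1)^2}{2\kappa}+o_P(1)\Longrightarrow C\chi_1^2$$
and
$$n^{3/10}(\hat h-\hat h_n)=c^{3/2}\,\frac{\hat t-\hat t_n}\eta\Longrightarrow\mathcal N\Big(0,\frac{2c^3C}{\kappa}\Big).$$
As $\kappa=5\sigma^2B$, the theorem is proved. □

### 4.3. Proof of Corollary 3.1

It suffices to check Condition (S).

In case (i), the errors are strictly stationary and have a finite fourth moment. They form an MDS for the filtration generated by the whole volatility sequence and by $z_j$, $j\le i$. For $k\ge1$,
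$$\mathrm{Cov}(\epsilon_1^2,\epsilon_{1+k}^2)=(\mathbb Ez_1^2)^2\,\mathrm{Cov}(\sigma_1^2,\sigma_{1+k}^2),$$
and these covariances are absolutely summable by assumption.

In case (ii), the errors form an MDS for their natural filtration $(\mathcal F_i)$, and their fourth moment is finite exactly when $3\alpha^2<1$ (Engle (1982)). The recursion gives $\mathbb E(\xi_i\mid\mathcal F_{i-1})=\alpha\xi_{i-1}$. Hence $\mathrm{Cov}(\epsilon_1^2,\epsilon_{1+k}^2)=\alpha^k\,\mathrm{Var}(\epsilon_1^2)$, which is summable. □
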